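# GLOBAL RATES OF TRUST REGION METHODS THAT KEEP THE ACTIVE CONSTRAINTS OF THE CAUCHY POINT

Claude

*Autonomous unpublished manuscript*

The trust region methods of Burke, Moré and Toraldo identify the optimal face of a polyhedron because their steps keep active every constraint that is active at the Cauchy point. We ask which global rate this requirement permits, for convex objectives with a Lipschitz gradient, when the step is otherwise chosen as well as possible. The answer changes at the right angle. If no two constraint normals have a positive inner product, as for boxes and simplices, we give a method in the class with the optimal rate $O(k^{-2})$. It uses the exact model, a short fixed Cauchy step length, and a large initial radius. If the unit normals may have inner products up to any $\varepsilon>0$, no method in the class attains this rate. The worst-case error after $k$ iterations is then at least of order $k^{-1}$ for bounded Cauchy step lengths, and at least of order $k^{-4/3}$ for arbitrary ones. For each $k$, one problem defeats all choices of models and steps.

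*Key words:* Trust region, linear constraints, Cauchy point, identification of active constraints, acceleration, lower bounds, non-obtuse polyhedra.

## 1. Introduction

Consider the linearly constrained problem

$$\min\{f(x):x\in\Omega\},\qquad \Omega=\{x\in\mathbb R^n:\langle c_j,x\rangle\ge\delta_j,\ j=1,\dots,m\},\tag{1.1}$$

where $\|c_j\|=1$. Let $P$ be the projection onto $\Omega$, and let $\mathcal A(x)$ be the set of constraints active at $x$. A trust region method in the sense of Burke, Moré and Toraldo (1990) computes a Cauchy point $x_k^C=P(x_k-\alpha_k\nabla f(x_k))$ and may then take any step $s_k$ that reduces its model sufficiently. Their identification theory adds the requirement

$$\mathcal A(x_k^C)\subset\mathcal A(x_k+s_k).\tag{1.2}$$

The same requirement is made by Conn, Gould and Toint (1988) and by Lin and Moré (1999).

Near a nondegenerate solution, (1.2) is harmless. We ask what it costs elsewhere: *how fast can the best method that satisfies (1.2) converge?* We take $f$ convex with an $L$-Lipschitz gradient, write $f^*$ for the optimal value, and write $R$ for the distance from $x_0$ to the solution set. The gradient projection method satisfies (1.2) and has error $O(LR^2/k)$, while accelerated gradient methods have error $O(LR^2/k^2)$. We show that the compatibility of the faster rate with (1.2) depends on

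$$\omega(\Omega)=\max_{i\ne j}\langle c_i,c_j\rangle .$$

We call $\Omega$ *non-obtuse* if $\omega(\Omega)\le0$. If $\omega(\Omega)\le\varepsilon$, no dihedral angle exceeds $\pi/2+\arcsin\varepsilon$.

Section 2 collects the facts about projections that we need. In Section 3 we define a step for non-obtuse polyhedra, with $\alpha_k$ equal to a small fixed multiple $\alpha$ of $1/L$. The step minimizes $f$ over a subset of the face of the Cauchy point. If the next Cauchy point would pick up a new constraint, the step then gives back part of the reduction. Theorem 4.1 shows that

$$f(x_k)-f^*\le\frac{2R^2}{\mu_0^2\,\alpha\,(k+1)^2},\qquad k\ge1,$$

where $\mu_0\in(0,\frac12)$ is the sufficient reduction constant. The order of this bound cannot be improved under (1.2). With the exact model and a large enough initial radius, the method meets all the requirements of Burke, Moré and Toraldo. Theorem 4.3 shows that it retains finite identification and the local rate of Newton's method at a nondegenerate solution that satisfies the second order sufficiency condition.

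Sections 5 and 6 show that the assumption $\omega(\Omega)\le0$ cannot be relaxed to $\omega(\Omega)\le\varepsilon$ for any $\varepsilon>0$. These results use only (1.2) and the monotonicity of $f(x_k)$. They therefore cover every model, radius update and subproblem solver, even one that knows the solution. Burke, Moré and Toraldo cap the step length of the Cauchy point by a constant $\gamma_3$. Under this cap, Theorem 6.1 gives for each $N$ a linear program on which

$$f(x_N)-f^*\ge \frac{R^2}{108\,\gamma_3N}.$$

Theorem 6.2 removes the cap. It gives for each $N$ a convex quadratic program on which

$$f(x_N)-f^*\ge c\,\frac{LR^2}{N^{4/3}}$$

for all step lengths, where $c>0$ is an absolute constant.

The global bounds known to us for methods that combine gradient projection with minimization on faces are of the gradient projection type; see, for example, Dostál and Schöberl (2005). Our upper bound uses the potential function of Nesterov (1983) in the form of Beck and Teboulle (2009), a feasible auxiliary sequence as in Auslender and Teboulle (2006), and a segment search as in Nesterov, Gasnikov, Guminov and Dvurechensky (2021). Bareilles and Iutzeler (2020) observed that acceleration can interfere with identification, and proposed suspending it when this happens. The new ingredients here are Lemmas 3.1 and 3.2, which reconcile acceleration with both (1.2) and sufficient reduction at every iteration.

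Exponential lower bounds for particular active set rules in convex quadratic minimization were proved by De Loera, Haddock and Rademacher (2020) and by Disser and Mosis (2026). Bach, Disser, Huiberts and Mosis (2025) treat all pivot rules, but for maximizing a convex function. Like them, we use a polyhedron with few constraints that has a finely divided shadow. Our folding construction is in the manner of Ben-Tal and Nemirovski (2001).

Long steps alone can accelerate gradient descent, as shown by Altschuler and Parrilo (2025); for the sharpness of their rate see Jeong and Hong (2026). The exponent $\frac43$ also occurs in the anytime lower bound of Tsai, Fatkhullin, Zhang and He (2026), who likewise bound the size and the number of long steps separately. There the step lengths are fixed in advance and the hard function may depend on them. In Theorem 6.2 the problem is fixed first.

## 2. Cauchy points

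We first recall the method of Burke, Moré and Toraldo (1990, Sections 3 and 5). There is a model $\psi_k(w)$ of $f(x_k+w)-f(x_k)$, which is allowed to be exact, and a radius $\Delta_k$. With $s_k(\alpha)=P(x_k-\alpha\nabla f(x_k))-x_k$, the step length and the feasible step $s_k$ must satisfy

$$\psi_k(s_k(\alpha_k))\le\mu_0\langle\nabla f(x_k),s_k(\alpha_k)\rangle,\qquad \psi_k(s_k)\le\mu_0\psi_k(s_k(\alpha_k)),\tag{2.1}$$

$$\|s_k(\alpha_k)\|\le\mu_2\Delta_k,\qquad\|s_k\|\le\mu_2\Delta_k,\tag{2.2}$$

where $0<\mu_0<\frac12$ and $\mu_2>0$. The step length must not be too small, and $\alpha_k\ge\gamma_1$ suffices for a constant $\gamma_1>0$. The Cauchy point is formed with the step length $\min\{\alpha_k,\gamma_3\}$. A step is accepted only if it reduces $f$; otherwise $x_{k+1}=x_k$. With the exact model every step is accepted and the radius never decreases.

In Sections 2 to 4 we assume that $f$ is convex on $\mathbb R^n$, that $\nabla f$ is $L$-Lipschitz, and that (1.1) has a solution. Then (Nesterov, 2004, Theorem 2.1.5)

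$$\frac1{2L}\|\nabla f(v)-\nabla f(w)\|^2\le f(v)-f(w)-\langle\nabla f(w),v-w\rangle\le\frac L2\|v-w\|^2.\tag{2.3}$$

It follows that $I-\alpha\nabla f$ is nonexpansive for $0<\alpha\le2/L$.

The smallest face that contains $x\in\Omega$ is

$$\Omega(x)=\{v\in\Omega:\mathcal A(x)\subset\mathcal A(v)\},$$

so (1.2) says that $x_k+s_k\in\Omega(x_k^C)$. Fix $\alpha\in(0,1/L]$, and for $x\in\Omega$ define

$$x^C=P(x-\alpha\nabla f(x)),\qquad G(x)=(x-x^C)/\alpha,\qquad M(x)=\nabla f(x)-G(x),$$

$$\phi(x)=f(x)+\langle\nabla f(x),x^C-x\rangle+\frac1{2\alpha}\|x^C-x\|^2 .$$

The following properties are standard.

**Lemma 2.1.** *Let $x,v\in\Omega$, $G=G(x)$ and $M=M(x)$.*

(a) *$\langle M,v-x^C\rangle\ge0$, with equality if $v\in\Omega(x^C)$.*

(b) *$\langle G,x-v\rangle\ge\phi(x)-f(v)+\frac\alpha2\|G\|^2$.*

(c) *$f(x^C)\le\phi(x)$, and $f(x)-f(x^C)\ge(1-\frac{\alpha L}2)\langle\nabla f(x),x-x^C\rangle\ge\alpha(1-\frac{\alpha L}2)\|G\|^2$.*

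(d) *$\|\nabla f(x^C)-M\|\le\|G\|$.*

**Proof.** The vector $\alpha M=x^C-(x-\alpha\nabla f(x))$ is a nonnegative combination of the $c_j$ with $j\in\mathcal A(x^C)$. This gives (a). By convexity and (a),

$$f(v)\ge f(x)+\langle\nabla f(x),x^C-x\rangle+\langle G,v-x^C\rangle,$$

which is (b). Part (a) with $v=x$ gives $\langle\nabla f(x),x-x^C\rangle\ge\alpha\|G\|^2$, and (c) then follows from the upper bound in (2.3). Finally, $\alpha(\nabla f(x^C)-M)$ is the difference of the values of $I-\alpha\nabla f$ at $x$ and $x^C$, which gives (d). $\square$

Boxes and the cone of nondecreasing vectors are non-obtuse. If $\Omega$ lies in a proper affine subspace, we regard its affine hull as the ambient space; this does not change the Cauchy points. The unit simplex is then non-obtuse, and so is any product of these sets. The non-obtuse polytopes were classified by Coxeter (1934). We need only one property.

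**Lemma 2.2.** *If $\Omega$ is non-obtuse, $v\in\mathbb R^n$, and $\langle c_j,v\rangle\le\delta_j$, then $j\in\mathcal A(P(v))$.*

**Proof.** Write $P(v)=v+\sum\lambda_ic_i$, where $\lambda_i\ge0$ and the sum is over $\mathcal A(P(v))$. If $j$ were not in this set, then $\langle c_j,P(v)\rangle\le\langle c_j,v\rangle\le\delta_j$, so $j$ would be active after all. $\square$

## 3. An accelerated step

In this section and the next, $\Omega$ is non-obtuse. Given $\mu_0\in(0,\frac12)$, choose $\gamma\in(0,1)$ such that

$$\Big(\frac1{(2-\gamma)(1-\mu_0)}+\gamma\Big)^{1/2}+\gamma^{1/2}\le1,\tag{3.1}$$

and set $\alpha=\gamma/L$. Since $\mu_0<\frac12$, every sufficiently small $\gamma$ will do. For $\mu_0\le\frac14$ we may take $\gamma=\frac1{40}$.

The method carries an auxiliary point $z_k$ and a number $\tau_k$. Let $\theta_k=2/(k+2)$, $z_0=x_0\in\Omega$ and $\tau_0=1$. If $x_k^C=x_k$, then $x_k$ is a solution and the method stops. Otherwise iteration $k$ is as follows.

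1. Set $z_{k+1}=P\big(z_k+(x_k^C-x_k)/\tau_k\big)$.

2. Choose a compact convex set $S_k\subset\Omega(x_k^C)$ that contains $x_k^C$ and $z_{k+1}$. Let $p_k$ minimize $f$ over $S_k$.

3. (a) If $\mathcal A(p_k^C)\subset\mathcal A(x_k^C)$, set $x_{k+1}=p_k$ and $\tau_{k+1}=\theta_{k+1}$.

   (b) Otherwise set $x_{k+1}=p_k+\tau_{k+1}(z_{k+1}-p_k)$, where $\tau_{k+1}$ is the largest number in $[0,\theta_{k+1}]$ for which

$$f(x_{k+1})\le f(x_k)-\mu_0\,[f(x_k)-f(x_k^C)].\tag{3.2}$$

The simplest choice of $S_k$ is the segment $[x_k^C,z_{k+1}]$. An iteration then needs at most three projections, two gradients, and two one-dimensional searches, which are explicit for a quadratic $f$. The set $S_k$ may also include a Newton point of the face, or any other candidate in it.

**Lemma 3.1.** *The method is well defined. At every iteration $\tau_{k+1}>0$, the points $z_{k+1}$ and $x_{k+1}$ belong to $\Omega(x_k^C)$, and (3.2) holds.*

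**Proof.** We use induction on $k$. Let $v=z_k+(x_k^C-x_k)/\tau_k$ and $j\in\mathcal A(x_k^C)$. We claim that $\langle c_j,v\rangle\le\delta_j$.

If $k=0$, then $v=x_0^C$. If $x_k$ was produced by rule (a), then $j\in\mathcal A(x_{k-1}^C)$, so $j$ is active at $z_k$, $x_k$ and $x_k^C$. In both cases the claim holds with equality. If $x_k$ was produced by rule (b), then

$$v=x_k^C+(1/\tau_k-1)(x_k^C-p_{k-1}),$$

and the claim follows from the feasibility of $p_{k-1}$.

Lemma 2.2 now gives $z_{k+1}\in\Omega(x_k^C)$, so $S_k$ can be chosen. Since $f(p_k)\le f(x_k^C)<f(x_k)$, the point $p_k$ satisfies (3.2) strictly. Hence $\tau_{k+1}>0$, and under either rule $x_{k+1}$ belongs to $S_k$ and satisfies (3.2). $\square$

Condition (3.2) may force $\tau_{k+1}$ far below the value $\theta_{k+1}$ that an accelerated method would use. The next move of the auxiliary point is then very long. The following estimate shows why this does no harm.

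**Lemma 3.2.** *If $\tau_{k+1}<\theta_{k+1}$, then $\phi(x_{k+1})\ge f(p_k)$.*

**Proof.** Write $y=x_{k+1}$ and $M=M(x_k)$, and set

$$D=f(x_k)-f(x_k^C),\qquad B=f(x_k^C)-f(p_k),\qquad E=f(y)-f(p_k).$$

The assumption implies equality in (3.2), and thus $E=(1-\mu_0)D+B$. Since $y\in\Omega(x_k^C)$, Lemma 2.1(a) gives $\langle M,y^C-y\rangle\ge0$. Therefore

$$f(y)-\phi(y)\le-\langle\nabla f(y)-M,y^C-y\rangle-\frac1{2\alpha}\|y^C-y\|^2\le\frac\alpha2\|\nabla f(y)-M\|^2.\tag{3.3}$$

For $v\in S_k$ we have $\langle\nabla f(p_k),v-p_k\rangle\ge0$, so (2.3) gives

$$\|\nabla f(v)-\nabla f(p_k)\|^2\le2L\,[f(v)-f(p_k)].$$

We apply this with $v=x_k^C$ and $v=y$. Parts (c) and (d) of Lemma 2.1 show that $\frac\alpha2\|\nabla f(x_k^C)-M\|^2\le D/(2-\gamma)$. The triangle inequality now yields

$$\sqrt{\alpha/2}\;\|\nabla f(y)-M\|\le\sqrt{D/(2-\gamma)}+\sqrt{\gamma B}+\sqrt{\gamma E}.$$

By the Cauchy–Schwarz inequality for the first two terms and by (3.1), the right side is at most $\sqrt E$. Hence (3.3) gives $f(y)-\phi(y)\le E$, which is the result. $\square$

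## 4. Rates of convergence

**Theorem 4.1.** *Let $f$ be convex with an $L$-Lipschitz gradient on $\mathbb R^n$, let $\Omega$ be non-obtuse, and assume that (1.1) has a solution. For any choice of the sets $S_k$, the method of Section 3 satisfies*

$$f(x_k^C)-f^*\le\frac{2R^2}{\alpha(k+2)^2}\quad(k\ge0),\qquad f(x_k)-f^*\le\frac{2R^2}{\mu_0^2\,\alpha(k+1)^2}\quad(k\ge1).$$

**Proof.** Let $x^*$ be the solution nearest to $x_0$, and let $r_k=\|z_k-x^*\|$. Fix $k\ge1$ and write $x,z,\tau,p,G$ for $x_k,z_k,\tau_k,p_{k-1},G(x_k)$. Since $P$ is nonexpansive, $r_{k+1}\le\|z-(\alpha/\tau)G-x^*\|$, that is,

$$\frac{r_k^2-r_{k+1}^2}{2\alpha}\ge\frac1{\tau^2}\Big[\tau\langle G,z-x^*\rangle-\frac\alpha2\|G\|^2\Big].\tag{4.1}$$

We claim that

$$\tau\langle G,z-x^*\rangle\ge(1-\tau)\langle G,x-p\rangle+\tau\langle G,x-x^*\rangle.\tag{4.2}$$

Under rule (b) this is an identity. Under rule (a) we have $x=p$, and both $x$ and $z$ lie in $\Omega(x_{k-1}^C)\subset\Omega(x_k^C)$. Lemma 2.1(a) then shows that $\langle G,z-x\rangle=\langle\nabla f(p),z-p\rangle\ge0$, which gives (4.2).

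Combining (4.1) and (4.2) with Lemma 2.1(b) for $v=p$ and $v=x^*$, we obtain

$$\frac{r_k^2-r_{k+1}^2}{2\alpha}\ge\frac{\phi(x)-f(p)}{\tau^2}+\frac{f(p)-f^*}{\tau}.\tag{4.3}$$

If $\tau<\theta_k$, both numerators are nonnegative by Lemma 3.2. Thus (4.3) always holds with $\theta_k$ in place of $\tau$. Since $f^*\le f(p)\le\phi(x_{k-1})$ and $(1-\theta_k)/\theta_k^2\le1/\theta_{k-1}^2$, it follows that

$$V_k=\frac{\phi(x_k)-f^*}{\theta_k^2}+\frac{r_{k+1}^2}{2\alpha}$$

is nonincreasing. For $k=0$, inequality (4.1) and Lemma 2.1(b) give $V_0\le R^2/(2\alpha)$. This proves the first bound, and shows that $r_k\le R$ for all $k$.

Let $b_k=2R^2/(\alpha(k+2)^2)$ and $e_k=f(x_k)-f^*$. Since $z_1=x_0^C$, the point $x_1$ lies between $p_0$ and $x_0^C$, so $e_1\le b_0$. Moreover, (3.2) gives $e_{k+1}\le(1-\mu_0)e_k+\mu_0b_k$. By induction,

$$e_k\le\sum_{i=0}^\infty\mu_0(1-\mu_0)^i\,b_{\max\{k-1-i,0\}}\le b_{k-1}\sum_{i=0}^\infty\mu_0(1-\mu_0)^i\Big(1+\frac i2\Big)^2 .$$

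The last series equals $(2+\mu_0+\mu_0^2)/(4\mu_0^2)\le1/\mu_0^2$, which proves the second bound. $\square$

**Theorem 4.2.** *Under the assumptions of Theorem 4.1, let $\psi_k(w)=f(x_k+w)-f(x_k)$ and $\gamma_1\le\alpha\le\gamma_3$. Assume that $\mu_2\Delta_0$ is at least the diameter of $\{x\in\Omega:f(x)\le f(x_0)\}$, or that $\mu_2\Delta_0\ge2R$ and $S_k=[x_k^C,z_{k+1}]$ for all $k$. Then the method of Section 3 is a trust region method in the sense of Section 2, and it satisfies (1.2) at every iteration.*

**Proof.** The first inequality in (2.1) follows from Lemma 2.1(c), and the second is (3.2). Lemma 3.1 gives (1.2). The radius does not decrease, so for (2.2) it suffices to note that $x_k$ and $x_k^C$ lie in the level set. When the $S_k$ are segments, these points lie within distance $R$ of $x^*$, because $r_k\le R$ and $\|x^C-x^*\|\le\|x-x^*\|$. $\square$

For a quadratic $f$ the exact model is the Newton model. If $f-f^*$ is at least $\sigma/2$ times the squared distance to the solution set, Theorem 4.1 shows that $\lceil\mu_0^{-1}(8/\alpha\sigma)^{1/2}\rceil$ iterations halve the error. Restarting at this interval reduces the error by a factor $\epsilon$ in $O(\sqrt{L/\sigma}\,\log(1/\epsilon))$ iterations, and preserves (1.2) and (3.2).

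The order $k^{-2}$ is the best possible under (1.2). Take $\Omega=\mathbb R^n_+$, $n=2k+1$, $x_0=0$, and Nesterov's function

$$f(\xi)=\frac L8\Big[\xi_1^2+\sum_{i<n}(\xi_i-\xi_{i+1})^2+\xi_n^2\Big]-\frac L4\,\xi_1,$$

whose unconstrained minimizer is positive. By induction, (1.2) allows only the first $k$ coordinates of $x_k$ to be nonzero. The error at every such point is at least $3LR^2/(32(k+1)^2)$; see Nesterov (2004, Theorem 2.1.7).

We next show that rule (b) is eventually not used. A solution $x^*$ is *nondegenerate* if $-\nabla f(x^*)$ lies in the relative interior of the normal cone $N(x^*)$.

**Theorem 4.3.** *In addition to the assumptions of Theorem 4.1, let $f$ be twice continuously differentiable, and let $x^*$ be a nondegenerate solution with $\nabla^2f(x^*)$ positive definite on $N(x^*)^\perp$. If the method does not stop, then $\{x_k\}$ converges to $x^*$, and for all large $k$,*

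$$\mathcal A(x_k)=\mathcal A(x^*),\qquad x_{k+1}=p_k.$$

*For large $k$, the Newton point $x_k^N$ for $f$ on $x_k+N(x^*)^\perp$ lies in $\Omega(x_k^C)$. If $S_k$ contains it, the convergence is Q-superlinear, and it is Q-quadratic when $\nabla^2f$ is Lipschitz near $x^*$.*

**Proof.** By Theorem 6.3 of Burke, Moré and Toraldo (1990), $x^*$ is a strict local minimizer. Since $f$ is convex, $x^*$ is the only solution and the level sets in $\Omega$ are bounded. Theorem 4.1 then shows that $x_k$ and $p_k$ converge to $x^*$.

Burke and Moré (1988) proved that $\operatorname{ri}\Omega(x^*)+\operatorname{ri}N(x^*)$ is open. This set contains $x^*-\alpha\nabla f(x^*)$, and $P$ maps it into $\operatorname{ri}\Omega(x^*)$. Hence $\mathcal A(x^C)=\mathcal A(x^*)$ for all $x$ near $x^*$. For large $k$, therefore, rule (a) is used, and (1.2) gives $\mathcal A(x_{k+1})=\mathcal A(x^*)$.

The points $x_k^N$ converge to $x^*$ in the affine hull of $\Omega(x^*)$, so they eventually lie in $\Omega(x^*)=\Omega(x_k^C)$. On this face, near $x^*$, the error $f(x)-f^*$ lies between two positive multiples of $\|x-x^*\|^2$. Thus $f(x_{k+1})\le f(x_k^N)$ implies that $\|x_{k+1}-x^*\|=O(\|x_k^N-x^*\|)$, and the rates of Newton's method apply. $\square$

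## 5. Polyhedra with small faces

For the lower bounds we discard most of the rules of the method.

**Definition.** A sequence $\{x_k\}$ in $\Omega$ is *admissible* if, for each $k$, we have $f(x_{k+1})\le f(x_k)$ and either

$$\mathcal A\big(P(x_k-\alpha_k\nabla f(x_k))\big)\subset\mathcal A(x_{k+1})\quad\text{for a step length }\alpha_k>0,$$

or $x_{k+1}=x_k$, in which case we put $\alpha_k=0$.

Every trust region method of Section 2 that satisfies (1.2) generates an admissible sequence with step lengths at most $\gamma_3$. We now construct polyhedra on which each admissible sequence is close to a run of the proximal gradient method.

Let $F=q+H$ on $\mathbb R^p$. Here $q$ is a convex quadratic, and

$$H=\ell_0+\sum_{i=1}^rb_i|\ell_i|,$$

where $b_i>0$ and the $\ell_i$ are affine. Let $\xi_0\in\mathbb R^p$, $B\ge4$ and $0<\eta\le1$. Assume that

$$\mathcal L=\{\xi:F(\xi)\le F(\xi_0)+1\}\subset[-B/2,B/2]^p,$$

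and let $d=\lceil\log_2(2B/\eta)\rceil$.

**Lemma 5.1.** *There is a solvable problem (1.1) with $2(r+pd)$ constraints, whose objective is $q$ in the first $p$ variables plus an affine function. It has a starting point $x_0$, with first $p$ coordinates $\xi_0$ and with $R\le\operatorname{diam}\mathcal L+1$, such that the following holds.*

*Every Cauchy point of an admissible sequence has an active constraint. If $\xi_k$ denotes the first $p$ coordinates of $x_k$, then*

$$\xi_k\in\mathcal L,\qquad F(\xi_{k+1})\le F(\xi_k)+\eta,\qquad f(x_k)-f^*\ge F(\xi_k)-\min F-1,\tag{5.1}$$

*and there are $\xi_k'$, $e_k$ and $h_k\in\partial H(\xi_k')$ with*

$$\xi_k'=\xi_k-\alpha_k(\nabla q(\xi_k)+h_k+e_k),\qquad\|e_k\|_\infty\le\eta,\qquad\|\xi_{k+1}-\xi_k'\|_\infty\le\eta.\tag{5.2}$$

**Proof.** Denote the coordinates of $\xi$ by $\xi^j$. Introduce variables $w=(w_i,w_{jl})$ subject to

$$w_i\ge|\ell_i(\xi)|,\qquad w_{j1}\ge|\xi^j|,\qquad w_{j,l+1}\ge|w_{jl}-2^{-l}B|,\tag{5.3}$$

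for $1\le i\le r$, $1\le j\le p$ and $1\le l<d$. Each of these inequalities is a pair of linear constraints. Let $w(\xi)$ be the point that satisfies them all with equality. The function $w_{jl}(\xi)$ is piecewise linear in $\xi^j$ with slopes $\pm1$, and it lies in $[0,2^{1-l}B]$ when $|\xi^j|\le B$. Define

$$b(w)=\sum_ib_iw_i+\frac{\eta}{pB}\sum_{j,l}4^{-l}w_{jl},\qquad\Theta(\xi)=\frac{\eta}{pB}\sum_{j,l}4^{-l}w_{jl}(\xi).$$

We first show that there is a $\sigma>0$ such that (5.3) implies

$$b(w)-b(w(\xi))\ge\sigma\|w-w(\xi)\|.\tag{5.4}$$

This is clear for the variables $w_i$. For fixed $j$, let $\zeta_l\ge0$ be the slack in the inequality for $w_{jl}$, and let $v_l=w_{jl}-w_{jl}(\xi)$, with $v_0=0$. Then $|v_l-\zeta_l|\le|v_{l-1}|$, so that

$$|v_l|\le\zeta_1+\dots+\zeta_l,\qquad v_l\ge\zeta_l-(\zeta_1+\dots+\zeta_{l-1}).$$

Hence $\sum4^{-l}v_l\ge\frac23\sum4^{-l}\zeta_l$, and (5.4) follows. This argument also exhibits $\Theta$ as the value function of a linear program, so $\Theta$ is convex. Moreover, $\Theta\ge0$, we have $\Theta\le\eta$ on $\mathcal L$, and the subgradients of $\Theta$ have maximum norm at most $\eta/2$.

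For a small $\chi>0$, let $\Omega$ consist of the points $(\xi,\chi w)$ that satisfy (5.3), and let

$$f(\xi,\chi w)=q(\xi)+\ell_0(\xi)+b(w),\qquad x_0=(\xi_0,\chi w(\xi_0)).$$

Let $\Gamma$ be the set of points $(\xi,\chi w(\xi))$. On $\Gamma$ we have $f=F+\Theta$, and by (5.4) the solutions are the points of $\Gamma$ over the minimizers of $F+\Theta$. These minimizers lie in $\mathcal L$, which gives the bound on $R$ for small $\chi$. The properties of $\Theta$ give (5.1) as long as the iterates remain in $\Gamma$.

Suppose that $x_k=(\xi,\chi w)\in\Gamma$, with $\xi\in\mathcal L$ and $\alpha=\alpha_k>0$. The Cauchy point $(\xi',\chi w')$ minimizes

$$\langle\nabla q(\xi),\xi'\rangle+\ell_0(\xi')+b(w')+\frac1{2\alpha}\big(\|\xi'-\xi\|^2+\chi^2\|w'-w\|^2\big)\tag{5.5}$$

subject to (5.3). Let $\Lambda$ be a Lipschitz constant for $w(\cdot)$, and let $C$ be the sum of $\max_{\mathcal L}\|\nabla q\|$ and a Lipschitz constant for $H+\Theta$. Comparison with $(\xi,w)$ shows that $\|\xi'-\xi\|\le2\alpha C$. Comparison with $(\xi',w(\xi'))$ and (5.4) then give

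$$\sigma\|w'-w(\xi')\|\le\frac{\chi^2}\alpha\|w(\xi')-w\|\,\|w'-w(\xi')\|\le2\chi^2\Lambda C\,\|w'-w(\xi')\|.$$

Choose $\chi$ so that $2\chi^2\Lambda C<\sigma$ and $2\chi^2\Lambda^2C\le\eta/2$. These conditions do not involve $\alpha$. Then $w'=w(\xi')$, so the Cauchy point is in $\Gamma$.

On $\Gamma$, the last term of (5.5) is a function of $\xi'$ whose derivatives in unit directions at the minimizer are at most $2\chi^2\Lambda^2C$. The sum of the other terms is convex, and therefore has a subgradient of norm at most $\eta/2$ there. Including the subgradient of $\Theta$ in $e_k$ gives the first two relations in (5.2).

At least one constraint of each pair (5.3) is active at the Cauchy point. Hence its whole face lies in $\Gamma$. In particular $x_{k+1}\in\Gamma$, $\xi_{k+1}\in\mathcal L$, and $w(\cdot)$ is affine on the segment from $\xi_{k+1}$ to $\xi'$. Now $w_{jd}$ has slopes $\pm1$ in $\xi^j$, and takes values in $[0,\eta]$ on $[-B,B]$. An interval that meets $[-B/2,B/2]$ and on which $w_{jd}$ is affine thus has length at most $\eta$. This proves the last relation in (5.2) and completes the induction. The case $\alpha_k=0$ is trivial. $\square$

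The next result moves any such example arbitrarily close to the non-obtuse case.

**Lemma 5.2.** *Let $\Omega$ have $m\ge2$ constraints, and let $0<\varepsilon<1$. There is a polyhedron $\tilde\Omega\subset\mathbb R^n\times\mathbb R^s$ with $2sm$ constraints, where $s=O(\varepsilon^{-2}\log(m/\varepsilon))$, such that $\omega(\tilde\Omega)\le\varepsilon$ and the following holds.*

*Let $\tilde f(x,v)=f(x)$. The two problems have the same values of $f^*$ and $R$, for the starting points $x_0$ and $(x_0,0)$. If all Cauchy points of admissible sequences from $x_0$ have an active constraint, then each admissible sequence from $(x_0,0)$ has the form $\{(x_k,0)\}$, where $\{x_k\}$ is admissible with the same step lengths.*

**Proof.** Choose independent random orthonormal bases $\{a_{jl}\}_{l\le s}$ of $\mathbb R^s$, for $j\le m$. Two vectors from different bases have an inner product exceeding $\varepsilon/2$ in absolute value with probability at most $2e^{-s\varepsilon^2/8}$ (Ball, 1997, Lemma 2.2). For some $s$ of the stated order we can therefore choose the bases so that this never happens. With $\beta^2=2/\varepsilon$, define $\tilde\Omega$ by

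$$\langle c_j,x\rangle\pm\beta\langle a_{jl},v\rangle\ge\delta_j,\qquad j\le m,\quad l\le s.$$

Two distinct unit normals have inner product at most $(1+\beta^2\varepsilon/2)/(1+\beta^2)\le\varepsilon$.

We have $\Omega\times\{0\}\subset\tilde\Omega\subset\Omega\times\mathbb R^s$. Thus $f^*$ and $R$ are unchanged, and the projection of $(y,0)$ is $(P(y),0)$. If $j$ is active at $P(y)$, all $2s$ constraints with index $j$ are active at $(P(y),0)$. Any point $(x,v)$ at which they remain active has $\langle c_j,x\rangle=\delta_j$ and $v=0$. The result follows by induction. $\square$

## 6. Lower bounds

With bounded step lengths, a function of one variable is enough.

**Theorem 6.1.** *For each $N\ge1$ and $\gamma_3>0$ there is a solvable problem (1.1) with a linear $f$ and $m\le2\log_2N+19$, and a point $x_0$, such that every admissible sequence with $\alpha_k\le\gamma_3$ satisfies*

$$f(x_N)-f^*\ge\frac{R^2}{108\,\gamma_3N}>0.$$

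*For any $\varepsilon\in(0,1)$ we may also require that $\omega(\Omega)\le\varepsilon$, if the number of constraints is multiplied by $O(\varepsilon^{-2}\log(m/\varepsilon))$.*

**Proof.** By scaling $f$ we may assume that $\gamma_3=1$. Apply Lemma 5.1 with $F(\xi)=|T-\xi|$, $T=6N$, $\xi_0=0$, $B=6T$ and $\eta=\frac12$. Then $m=2+2\lceil\log_2(144N)\rceil$ and $R\le2T+3\le3T$. Since (5.2) gives $\xi_{k+1}\le\xi_k+2$, we have $\xi_N\le T/3$. By (5.1),

$$f(x_N)-f^*\ge\frac{2T}3-1\ge\frac T2\ge\frac{R^2}{18T}.$$

The last assertion follows from Lemma 5.2. $\square$

Gradient projection with $\alpha=\min\{\gamma_3,1/L\}$ has error at most $R^2/(2\alpha k)$ (Beck and Teboulle, 2009), so the order $1/N$ is exact for fixed $\gamma_3L$. The first part of Theorem 6.1 also shows that every method in the class can be made to take exponentially many iterations in $m$.

This theorem depends on the cap, because a sufficiently long gradient projection step solves a linear program. Our final result does not.

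**Theorem 6.2.** *For each $N\ge2$ and $L>0$ there is a solvable problem (1.1) with a convex quadratic $f$, $\|\nabla^2f\|=L$ and $m=O(N^{7/3}\log N)$, and a point $x_0$, such that every admissible sequence satisfies*

$$f(x_N)-f^*\ge10^{-11}\,\frac{LR^2}{N^{4/3}}>0.$$

*For any $\varepsilon\in(0,1)$ we may also require that $\omega(\Omega)\le\varepsilon$, if the number of constraints is multiplied by $O(\varepsilon^{-2}\log(m/\varepsilon))$.*

**Proof.** We may assume that $L=1$. The example has a variable $t$ that must travel a distance $T$, variables $u_j$ that rule out very long steps, and variables $y_i$ that rule out frequent long steps. Let

$$T=\lceil10^9N^{4/3}\rceil,\qquad K=120\sqrt T,\qquad a=\frac2K,\qquad\rho=\frac1{2\sqrt T},$$

$$\lambda_i=\frac{1+a}2+\frac{1-a}2\cos\frac{i\pi}N\in[a,1],\qquad0\le i\le N.$$

For $\xi=(t,u_1,\dots,u_T,y_0,\dots,y_N)$ define

$$q(\xi)=\frac12\sum_ju_j^2+\frac12\sum_i\lambda_iy_i^2,\qquad H(\xi)=|T-t|+\rho\sum_j\max\{\rho(t-j)-u_j,\,0\}.$$

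Since $\max\{v,0\}=\frac12(v+|v|)$, the function $H$ has the form required in Section 5. Let $\xi_0$ have $t=0$, $u=0$ and all $y_i=1$.

We have $p\le2T$ and $F(\xi_0)+1\le2T$. Thus on $\mathcal L$,

$$|T-t|\le2T,\qquad\|u\|^2+\|y\|^2\le4T/a\le T^2.$$

We apply Lemma 5.1 with $B=6T$ and $\eta=T^{-N-3}$. This gives the stated number of constraints and $R\le5T$. The point $(T,0,0)$ shows that $\min F\le T/8$. If we prove that $t_N\le T/2$, then (5.1) gives

$$f(x_N)-f^*\ge\frac{3T}8-1\ge\frac T3\ge\frac{R^2}{75\,T},$$

and the theorem follows, with Lemma 5.2 for the last assertion.

Let $\pi_k(\lambda)=\prod_{l<k}(1-\alpha_l\lambda)$. We prove by induction that the following hold for $k\le N$, where $\xi_k=(t_k,u,y)$:

(i) $\alpha_l\le K$ for all $l<k$;

(ii) $|u_j|\le T^k\eta$ whenever $j\ge t_k+1+k\eta$;

(iii) $|y_i-\pi_k(\lambda_i)|\le T^k\eta$ for all $i$;

(iv) $-k\eta\le t_k\le\frac54\sum_{l<k}\alpha_l+k\eta\le T/2$.

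These are clear for $k=0$. Assume them for some $k<N$. Write $t=t_k$, $\alpha=\alpha_k$ and $\xi_k'=(t',u',y')$, and let $e$ stand for any number with $|e|\le\eta$. Then (5.2) reads

$$t'=t+\alpha\Big(\sigma-\rho^2\sum_j\nu_j-e\Big),\qquad u_j'=u_j-\alpha(u_j-\rho\nu_j+e),\qquad y_i'=y_i-\alpha(\lambda_iy_i+e).\tag{6.1}$$

Here $|\sigma|\le1$, with $\sigma=1$ if $t'<T$. Also $0\le\nu_j\le1$, with $\nu_j=1$ if $u_j'<\rho(t'-j)$ and $\nu_j=0$ if $u_j'>\rho(t'-j)$. Since $\rho^2T=\frac14$ and $t\le T/2$, the number $D=\min\{t'-t,T/2\}$ satisfies

$$\tfrac12\min\{\alpha,T\}\le D\le t'-t\le\tfrac54\alpha.\tag{6.2}$$

We first prove (i). Suppose that $\alpha>K$, so that $D\ge60\sqrt T$. Let $v_j=u_j'-u_j$. The interval $[t+2,t+D/2]$ contains at least $D/3$ integers $j$. They lie in $[1,T]$, and by (ii) each has $|u_j|\le T^{-3}$. For such $j$, either $u_j'\ge\rho(t'-j)\ge\rho D/2$, or $\nu_j=1$ and $v_j\ge\alpha\rho/2\ge\frac25\rho D$. In both cases $v_j\ge\rho D/3$, and hence

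$$\sum_jv_j^2\ge\frac{D^3}{108\,T}\ge32D.\tag{6.3}$$

We now estimate $F(\xi_k')-F(\xi_k)$ term by term. The term $|T-t|$ decreases by at most $\min\{t'-t,T+1\}\le2D+1$. Since $\lambda_i\ge2/K>2/\alpha$, equation (6.1) shows that the change in $\frac12\lambda_iy_i^2$ is at least

$$\Big(\frac{\lambda_i}2-\frac1\alpha\Big)(y_i'-y_i)^2-\eta|y_i'-y_i|\ge-\eta|y_i'-y_i|.$$

Since $t'\ge t$, the $j$th term in the sum for $H$ decreases by at most $\rho|v_j|$. By (6.1), the change in this term and $\frac12u_j^2$ together is at least

$$\Big(\frac12-\frac1\alpha\Big)v_j^2-2\rho|v_j|-\eta|v_j|\ge\frac18v_j^2-8\rho^2-\eta|v_j|.$$

Both $\xi_k$ and $\xi_k'$ lie in $[-B,B]^p$, so the terms in $\eta$ total at most $1$. With (6.3) we obtain

$$F(\xi_k')-F(\xi_k)\ge4D-(2D+1)-2-1>1.$$

On the other hand, $F$ is $13T^2$-Lipschitz in the maximum norm on $[-B,B]^p$. Thus (5.1) and (5.2) give $F(\xi_k')-F(\xi_k)\le(13T^2+1)\eta<1$. This contradiction proves that $\alpha\le K$.

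Next let $j\ge t_{k+1}+1+(k+1)\eta$. Then $j\ge t'+1+k\eta\ge t+1+k\eta$, so $|u_j|\le T^k\eta$. By (6.1),

$$u_j'\ge-K(T^k+1)\eta>-\rho\ge\rho(t'-j),$$

and thus $\nu_j=0$. The new value of $u_j$ is therefore at most $K(T^k+1)\eta+\eta\le T^{k+1}\eta$ in absolute value. This proves (ii). The same estimate proves (iii), because $|1-\alpha\lambda_i|\le K$.

It remains to bound the sum of the step lengths. Since $\xi_{k+1}\in\mathcal L$, property (iii) gives $|\pi_{k+1}(\lambda_i)|\le2T$ for all $i$. We use Chebyshev's classical inequality: if $g$ is a polynomial of degree at most $N$, then

$$|g(-\cosh\vartheta)|\le\cosh(N\vartheta)\,\max_{0\le i\le N}|g(\cos(i\pi/N))|.$$

It holds because the Lagrange basis polynomials for these nodes alternate in sign outside $[-1,1]$, as do the values $\pm1$ of the Chebyshev polynomial at the nodes. The increasing affine map of $[a,1]$ onto $[-1,1]$ sends $-a$ to $-\cosh\vartheta$, where

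$$\cosh\vartheta=\frac{1+3a}{1-a}\le1+8a,$$

so that $\vartheta\le4\sqrt a$. By (i) we have $a\alpha_l\le2$, and $\ln(1+v)\ge v/2$ on $[0,2]$. Hence

$$\frac a2\sum_{l\le k}\alpha_l\le\ln\pi_{k+1}(-a)\le\ln(2T)+4N\sqrt a .$$

By the choice of $T$, this yields

$$\sum_{l\le k}\alpha_l\le120\sqrt T\,\ln(2T)+62NT^{1/4}\le T/4.$$

Together with (5.2) and (6.2), this proves (iv) and completes the induction. $\square$

We have not determined the exact rate for unrestricted step lengths on general polyhedra; the best exponent lies between $1$ and $\frac43$. Also, the polyhedra of Lemma 5.2 have linearly dependent active constraints. Our results do not decide whether linear independence together with nearly right angles would permit the rate of Theorem 4.1.
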